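# A Deterministic $O(n\log n)$-Time Algorithm for the Repeated Median Line Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegel's repeated median line is a classical robust fit to $n$ points in the plane, with a breakdown point of 50%. Matoušek, Mount, and Netanyahu computed it by a randomized algorithm in $O(n\log n)$ expected time and asked whether this bound can be attained deterministically. The best deterministic bound was $O(n\log^2 n)$. We answer the question with a deterministic real RAM algorithm that takes $O(n\log n)$ time in the worst case. It uses $O(n\log n)$ storage, whereas the randomized algorithm uses $O(n)$. The input may be any set of distinct points, and each median may be replaced by an order statistic of arbitrary rank. We also show that the running time is optimal for algebraic computation trees, even when all the ranks are medians.

**Key Words.** Repeated median estimator, Robust regression, Deterministic algorithms, Line arrangements, Selection under uncertainty.

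## 1. Introduction

A single bad observation can move the least squares line of a planar data set arbitrarily far. *Robust estimators* are designed to withstand such observations. They are commonly compared by their *breakdown point*, which is, roughly, the largest fraction of the data that can be corrupted while the fit remains bounded [20]. Two well-known robust estimators are defined through the slopes $s_{ij}$ of the lines joining pairs of data points $(x_i,y_i)$ and $(x_j,y_j)$. (A vertical line has slope $+\infty$, and the median of $r$ numbers is the one of rank $\lceil r/2\rceil$.)

**Theil–Sen estimator:** This is the median of all $\binom n2$ slopes [24], [21], and its breakdown point is about 29.3%. It can be computed in $O(n\log n)$ time, both with randomization [16], [9] and without it [8], [14], [3].

**RM estimator:** Let $\theta_i$ be the median of the $n-1$ slopes $s_{ij}$, $j\ne i$. Siegel's *repeated median* (RM) slope $\theta^*$ is the median of $\theta_1,\dots,\theta_n$ [22]. Its breakdown point is 50%. The intercept is the median of the numbers $y_i-\theta^*x_i$, and is found from $\theta^*$ in linear time [2].

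Stein and Werman [23] computed $\theta^*$ deterministically in $O(n\log^2n)$ time by parametric search, and we know of no later improvement of this deterministic bound. Matoušek, Mount, and Netanyahu [18] gave a randomized algorithm with $O(n\log n)$ expected time and $O(n)$ storage. They posed the existence of a deterministic $O(n\log n)$-time algorithm as an open problem. We solve it, in a form that allows a separate rank for each point.

THEOREM 1.1. *Let $n\ge2$ distinct points in the plane be given, together with ranks $k_1,\dots,k_n\in\{1,\dots,n-1\}$ and $K\in\{1,\dots,n\}$. Let $\theta_i$ be the $k_i$th smallest of the slopes $s_{ij}$, $j\ne i$, and let $\theta^*$ be the $K$th smallest of the $\theta_i$. Then $\theta^*$ can be computed deterministically on a real RAM in $O(n\log n)$ worst-case time and $O(n\log n)$ space.*

It was observed in [18] that the problem with arbitrary ranks is at least as hard as element uniqueness. We prove a lower bound of $\Omega(n\log n)$ for the repeated median itself.

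One can compare a trial value with $\theta^*$ in $O(n\log n)$ time by counting inversions. The randomized algorithm needs only a constant expected number of such tests, because it samples the $\theta_i$. The deterministic slope selection algorithms of [8] and [3] save time in another way, by counting approximately. For the repeated median, however, there are $n$ separate counts. Some of them may have to be known exactly, while for others a crude estimate is enough.

We therefore give each $\theta_i$ its own interval of uncertainty, and we refine an interval only when it is certain to contain $\theta^*$. The rule that finds such an interval comes from work on selection under uncertainty, by Kahan [13] and Feder *et al.* [11]; see also [12]. The refinements are served by bands around the levels of the dual line arrangement, which are built on demand. We construct them by splitting and merging, an idea taken from the shallow cutting algorithm of Chan and Tsakalidis [4], and we enclose a level locally between two lines, much as in [15].

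What is new is the way these ingredients interact. The selection rule keeps all the bands near one vertical line, the unknown line $\theta=\theta^*$. The zone theorem then shows that their total size is linear at each of $O(\log n)$ scales. (Wang [25] recently closed a similar gap between randomized and deterministic algorithms for distance selection, by different methods.)

Section 2 presents the algorithm and proves it correct. Section 3 bounds its running time. Section 4 gives the lower bound and a consequence for higher dimensions, and Section 5 lists some remaining questions.

## 2. The Algorithm

As in [18], we replace the point $(x_i,y_i)$ by the dual line $\ell_i\colon\varphi=x_i\theta-y_i$. The lines $\ell_i$ and $\ell_j$ meet in a *vertex* with abscissa $s_{ij}$. We identify lines with their indices. Every abscissa handled by the algorithm is some $s_{ij}$, stored as the pair $(i,j)$. The coordinates are used only to compare two of the $x_i$ or two of the $s_{ij}$.

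We may assume that the $x_i$ are distinct and that the $\binom n2$ slopes are distinct. To arrange this, perturb the input symbolically [10]. First replace $x_i$ by $x_i+\delta y_i$, and then replace $y_i$ by $y_i+\eta^i$, where $0<\eta\ll\delta\ll1$. The first step separates the $x_i$, maps a finite slope $s$ to $s/(1+\delta s)$, and maps $+\infty$ to $1/\delta$. The second makes the slopes of different pairs differ by a nonzero polynomial in $\eta$. Both steps preserve strict inequalities between slopes. Hence the pair that gives the answer after the perturbation also gives it before. Each comparison asks for the sign of a polynomial in $\delta$ and $\eta$ with $O(1)$ terms, and takes constant time.

We assume from now on that $n\ge3$ and, after sorting, that $x_1<\dots<x_n$.

By the order of the lines *at* $\theta$ we mean their vertical order immediately to the right of $\theta$. We use the following notation:

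- $\Lambda_i(\theta)$ is the set of lines below $\ell_i$ at $\theta$, and $h_i(\theta)=|\Lambda_i(\theta)|$ is the *height* of $\ell_i$.
- $U_w(\theta)$ is the set of lines of height less than $w$ at $\theta$. Such a set is called a *lower set*. In particular, $\Lambda_i(\theta)$ and $\emptyset$ are lower sets.
- $c_i(\theta)$ is the number of $j\neq i$ with $s_{ij}\le\theta$. Thus $\theta_i\le\theta$ if and only if $c_i(\theta)\ge k_i$.

At each vertex two lines exchange consecutive heights. Since the lines are numbered by slope,

$$c_i(\theta)=|\{j<i: j\in\Lambda_i(\theta)\}|+|\{j>i: j\notin\Lambda_i(\theta)\}|.\tag{1}$$

For $\alpha\le\beta$ we have $\Lambda_i(\alpha)\triangle\Lambda_i(\beta)=\{j:\alpha<s_{ij}\le\beta\}$, and so

$$|h_i(\beta)-h_i(\alpha)|\le|\Lambda_i(\alpha)\triangle\Lambda_i(\beta)|=c_i(\beta)-c_i(\alpha).\tag{2}$$

Call the symmetric difference of two lower sets a *range*. Lower sets are ranges, and so are the sets $\{j:s_{ij}\le\theta\}$ and $\{j:\alpha<s_{ij}<\beta\}$. So is any set of lines with consecutive heights at some $\theta$. We need a standard deterministic substitute for a random sample.

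LEMMA 2.1. *Given a nonempty set $L$ of lines, one can compute deterministically in $O(|L|)$ time a nonempty subset $S\subseteq L$ of size $O(1)$ such that, for every range $X$,*

$$\Bigl|\,|X\cap L|-\frac{|L|}{|S|}\,|X\cap S|\,\Bigr|\le2^{-10}|L|.$$

PROOF: We use the following theorem [17], [6]. Suppose that, for some constant $c$, a set system induces $O(|Y|^c)$ sets on every subset $Y$ of its ground set, and that these can be listed in $O(|Y|^{c+1})$ time. Then, for each fixed $\varepsilon>0$, an $\varepsilon$-approximation of constant size can be computed deterministically in linear time. The displayed inequality is the definition of an $\varepsilon$-approximation, with $\varepsilon=2^{-10}$.

On a set $Y$ of lines, our lower sets induce the lower sets of the arrangement of $Y$. There are $O(|Y|^2)$ of these, and they can be listed by sorting the vertices of that arrangement and sweeping over them. The hypothesis therefore holds with $c=4$. □

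The algorithm maintains a shrinking interval $I=[a,b]$ that contains $\theta^*$. Each line has a *key* $t_i$, which in general is not known to the algorithm, and a known interval $R_i\ni t_i$, called its *cover*. The endpoints of all covers belong to a growing set of abscissas called *posts*.

Initially $t_i=\theta_i$. To *advance* line $i$ is to redefine $t_i$ as the point of the current interval $I$ nearest to $\theta_i$, and to compute a new cover for it. An advance may create new posts. After $O(\log n)$ advances the line is *settled*, which means that $R_i=\{t_i\}$. The details are given in Section 2.2. The outer loop is as follows:

(1) Let $a$ and $b$ be the least and the greatest of the $s_{ij}$. (Both are attained with $j=i+1$, since every $s_{ij}$ is a convex combination of such slopes.) Make $a$ and $b$ posts, and set $R_i:=[a,b]$ for all $i$.

(2) While $a<b$, carry out the first of the following steps that applies.

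&emsp;(2a) If fewer than $K$ lines have $\min R_i\le a$, move $a$ to the next post on its right.

&emsp;(2b) If fewer than $n-K+1$ lines have $\max R_i\ge b$, move $b$ to the next post on its left.

&emsp;(2c) Choose a line $i$ with $R_i\supseteq I$ and advance it.

(3) Return $a$.

LEMMA 2.2. *We have $\theta^*\in I$ at all times. Whenever step (2c) is reached, a line with $R_i\supseteq I$ exists, and it is not settled.*

PROOF: We use induction on the steps. Each key is the point nearest to $\theta_i$ in an interval containing $\theta^*$, so it lies between $\theta_i$ and $\theta^*$, inclusive. Hence at least $K$ keys are at most $\theta^*$, and at least $n-K+1$ keys are at least $\theta^*$.

In step (2a), one of the former keys must belong to a line with $\min R_i>a$. Then $\min R_i$ is a post in $(a,\theta^*]$, so $a$ does not move past $\theta^*$. Step (2b) is symmetric.

If neither step applies, the two sets of lines counted in them have total size at least $n+1$, so they have a common member $i$. Then $R_i\supseteq I$. Since $a<b$, this cover is not a single point. □

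### 2.1. Bands and Blocks

Let $N$ be the least power of two that is at least $\max(n,64)$. A *band* is named by a pair $(D,m)$. Its *scale* $D$ is a power of two with $32\le D\le N$, and its *center* $m$ is a multiple of $D$ with $0\le m\le N$. Its *window* is the set of integers $w$ with $|w-m|\le4D$.

A band is built at most once. Its *domain* is the interval $I$ at the time of its construction, and so contains all later values of $I$. The domain is subdivided into closed intervals of positive length, called *spans*, whose endpoints become posts. Each span $E$ carries a *block*. This is a partition $(B,L,A)$ of all the lines such that $|L|\le16D$ and, at every $\theta\in E$,

$$h_j(\theta)<m-4D\quad(j\in B),\qquad h_j(\theta)>m+4D\quad(j\in A).$$

The sets $B$ and $A$ are not stored. We store $E$, the number $|B|$, the *list* $L$ in order of index, and for each $i\in L$ the *offset*

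$$o_i=|\{j\in B:j<i\}|+|\{j\in A:j>i\}|.$$

We also store a sample $S\subseteq L$ obtained from Lemma 2.1. At the start only the band $(N,0)$ exists. It has a single block, whose list contains all the lines.

For $D\ge64$ put $\Delta=D/32$, an integer that is at least 2. The error in Lemma 2.1 is then at most $\Delta/2$.

LEMMA 2.3. *Consider a block $(B,L,A)$ of a band of scale $D$, with span $E$ and sample $S$.*

*(i) If $\theta\in E$ and $h_i(\theta)$ lies in the window, then $i\in L$, $B\subseteq\Lambda_i(\theta)\subseteq B\cup L$, and*

$$h_i(\theta)=|B|+|\Lambda_i(\theta)\cap L|,\qquad c_i(\theta)=o_i+|\{j\in L:s_{ij}\le\theta\}|.$$

*In particular, if $w\in\{0,\dots,n-1\}$ lies in the window, then the line of height $w$ at $\theta$ is the $(w-|B|+1)$st lowest line of $L$.*

*(ii) If, in addition, $D\ge64$, then from $o_i$ one can compute in $O(1)$ time estimates $\tilde h_i(\theta)\in[0,n]$ and $\tilde c_i(\theta)$, each with error at most $\Delta$.*

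*(iii) If $D\ge 64$, $\alpha<\beta$, and no $j\in S$ has $\alpha<s_{ij}<\beta$, then at most $\Delta$ lines $j\in L$ have $\alpha<s_{ij}\le\beta$.*

PROOF: Part (i) follows from the definition of a block and from (1). For (ii), replace each count over $L$ in (i) by $|L|/|S|$ times the corresponding count over $S$. In (iii), the range $\{j:\alpha<s_{ij}<\beta\}$ misses $S$, so it contains at most $\Delta/2$ lines of $L$. At most one further line has $s_{ij}=\beta$, and $\Delta/2+1\le\Delta$. □

### 2.2. Advancing a Line

Every unsettled line $i$ is *attached* to a band $(D,m)$. It has a closed interval $J_i$, its *bracket*, with the following properties:

- (P1) $t_i\in J_i$, and $J_i$ lies in the domain of the band.
- (P2) $|h_i(\theta)-m|\le D$ for all $\theta\in J_i$.
- (P3) $c_i(\max J_i)-c_i(\min J_i)\le D$.

Its cover $R_i$ is the union of the spans of this band that meet $J_i$. By (P2), line $i$ belongs to the list of each of these spans. Initially every line is attached to $(N,0)$, with $J_i=[a,b]$.

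We round brackets outward to covers for a reason. Up to $\Theta(n\log n)$ brackets are computed, but we shall see that there are only $O(n)$ posts. We can therefore afford to keep the posts sorted.

Line $i$ is advanced as follows. Write $t$ for its new key. Whenever a line is settled, we make its key a post.

(A1) Let $J=J_i\cap I$. If $J$ is empty, settle the line, with $t=a$ if $J_i$ lies to the left of $I$ and $t=b$ otherwise, and stop.

(A2) If $D=32$, use the lists of the spans that meet $J$ to enumerate the abscissas in $(\min J,\max J]$ of the vertices of $\ell_i$. Evaluate $c_i$ exactly at these points and at $\min J$. Let $t$ be the first of them at which $c_i\ge k_i$, or $\max J$ if there is none. Settle the line and stop.

(A3) Otherwise form the *checkpoints* $z_0<\dots<z_r$. These are the endpoints of $J$, the endpoints of spans that lie in $J$, and, for each span $E$ with sample $S$, the abscissas $s_{ij}\in E\cap J$ with $j\in S\setminus\{i\}$. Compute one estimate $\tilde c_i(z)$ at each checkpoint $z$. Let $z^-$ be the last checkpoint with $\tilde c_i<k_i-\Delta$, or $z_0$ if there is none. Let $z^+$ be the first checkpoint with $\tilde c_i\ge k_i+\Delta$, or $z_r$ if there is none.

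(A4) Let $d=D/2$, and let $m'$ be a multiple of $d$ nearest to $\tilde h_i(z^-)$. If the band $(d,m')$ does not exist, build it from $(D,m)$ as in Section 2.3. Attach line $i$ to $(d,m')$, set $J_i:=[z^-,z^+]$, and compute the new cover.

LEMMA 2.4. *Steps (A1) and (A2) compute the new key correctly. Steps (A3) and (A4) establish (P1)–(P3) for the band $(d,m')$. Moreover, $|m'-m|\le3d$.*

PROOF: The successive intervals $I$ are nested, so $t$ is also the point of $I$ nearest to the old key. The old key lies in $J_i$. This justifies (A1), and it shows that $t\in J$ if $J$ is nonempty. In that case $t$ is the point of $J$ nearest to $\theta_i$, because $J\subseteq I$.

By (P2), Lemma 2.3(i) applies at every point of $J$. In particular, if $z<z'$ lie in $J$ and in a common span, then $\Lambda_i(z)\triangle\Lambda_i(z')\subseteq L$. So every vertex of $\ell_i$ with abscissa in $(z,z']$ lies on another line of that span's list. This justifies (A2).

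In (A3), consecutive checkpoints lie in a common span. By the preceding remark and Lemma 2.3(iii), $c_i$ increases by at most $\Delta$ from one checkpoint to the next.

Either $z^-=\min J$, or $c_i(z^-)<k_i$ and hence $\theta_i>z^-$. In both cases $t\ge z^-$. Likewise, either $z^+=\max J$ or $c_i(z^+)\ge k_i$, and so $t\le z^+$. Since $[z^-,z^+]\subseteq I$, property (P1) follows.

Every checkpoint strictly between $z^-$ and $z^+$ satisfies $|\tilde c_i-k_i|\le\Delta$, and thus $|c_i-k_i|\le2\Delta$. Therefore

$$c_i(z^+)-c_i(z^-)\le\Delta+4\Delta+\Delta=6\Delta\le d,$$

which is (P3). By (2), every $\theta\in[z^-,z^+]$ satisfies

$$|h_i(\theta)-m'|\le6\Delta+\Delta+\frac d2=\frac{15}{16}\,d,$$

which gives (P2). Finally, $h_i(z^-)$ is within $2d$ of $m$ and within $d$ of $m'$, so $|m'-m|\le 3d$. Note also that $0\le m'\le N$, since $\tilde h_i(z^-)\in[0,n]$. □

### 2.3. Building a Band

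We now build $(d,m')$, with domain $I$, from its *source* $(D,m)$. Recall that $D=2d$ and $\Delta=d/16$. By Lemma 2.4, the window of the source contains every integer within $5d$ of $m'$, and some element of $\{0,\dots,n-1\}$ is within $d$ of $m'$. We first split the old blocks into pieces with short lists, and then merge consecutive pieces.

LEMMA 2.5. *The band $(d,m')$ can be built in $O(Df)$ time, where $f$ is the number of blocks of its source. It has the following properties:*

*(i) Every line in the list of a block has height within $5d$ of $m'$ at some point of the span of that block.*

*(ii) The lists of any two consecutive blocks contain, together, more than $16d$ distinct lines.*

PROOF: *Splitting.* Take each block $(B,L,A)$ of the source whose span $E$ meets $I$ in an interval of positive length. Cut $E\cap I$ at the abscissas of the vertices of the arrangement of its sample $S$. This gives $O(1)$ intervals. Let $[\alpha,\beta]$ be one of them.

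If $m'-4d-2\Delta\ge0$, consider the $\Delta$ lines whose heights at $\alpha$ lie in

$$[\,m'-4d-2\Delta,\;m'-4d-\Delta-1\,].$$

They belong to $L$ and form a range of size greater than $\Delta/2$, so one of them belongs to $S$. We find it in $O(D)$ time using Lemma 2.3(i), and call it the *lower guard*. Symmetrically, if $m'+4d+2\Delta\le n-1$, we find an *upper guard* in $S$ whose height at $\alpha$ lies in $[m'+4d+\Delta+1,\,m'+4d+2\Delta]$.

We claim that a guard has at most $\Delta$ vertices with abscissa in $(\alpha,\beta]$. As long as it has passed at most $\Delta$ of them, its height is within $4d+3\Delta\le5d$ of $m'$, and so lies in the window of the source. At the next such vertex another line takes over this height, and that line must belong to $L$. If there were $\Delta+1$ such vertices, the first $\Delta+1$ would thus all lie on other lines of $L$. This contradicts Lemma 2.3(iii), and proves the claim.

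It follows that throughout $[\alpha,\beta]$ the lower guard has height less than $m'-4d$, and the upper guard has height greater than $m'+4d$. Move from $L$ to $B$ the lines that are below the lower guard at both $\alpha$ and $\beta$. Move from $L$ to $A$ the lines that are above the upper guard at both. If a guard does not exist, move nothing on that side. The moved lines stay on the same side of their guard throughout $[\alpha,\beta]$. The old members of $B$ and $A$ also remain outside the new window, which is contained in the old one. We obtain a partition $(B',L',A')$ that satisfies the height conditions for a block of $(d,m')$. We call it a *piece*.

A line of $L'$ either has height within $4d+2\Delta$ of $m'$ at $\alpha$, or crosses a guard in $(\alpha,\beta]$. In the second case it takes over the height of the guard. In both cases it comes within $5d$ of $m'$, and

$$|L'|\le(8d+4\Delta+1)+2\Delta\le9d.$$

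The number $|B'|$ and the new offsets are obtained from the old ones by two scans of $L$, in opposite directions, that count the moved lines. Each piece thus costs $O(D)$ time.

*Merging.* Let $(B_1,L_1,A_1)$ and $(B_2,L_2,A_2)$ be blocks of the new band whose spans share an endpoint $\beta$. Considering heights at $\beta$, we see that $B_1\cap A_2=A_1\cap B_2=\emptyset$. Hence

$$(B_1\cap B_2,\;L_1\cup L_2,\;A_1\cap A_2)$$

is a partition, and it satisfies the height conditions on the union of the spans.

Its stored data can be computed in $O(d)$ time. First merge the two lists. By Lemma 2.3(i) and linear-time selection [2], find a line whose height at $\beta$ lies in the new window. A comparison with this line at $\beta$ tells whether a member of $L_2\setminus L_1$ belongs to $B_1$ or to $A_1$. We have $B_1\cap B_2=B_1\setminus L_2$ and $A_1\cap A_2=A_1\setminus L_2$. So two scans of the merged list give $|B_1\cap B_2|$ and correct the offsets of the lines of $L_1$. The lines of $L_2$ are treated symmetrically.

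Now traverse the pieces from left to right. Merge each piece into the current block if the resulting list has at most $16d$ lines. Otherwise close the current block and start a new one with this piece. Property (ii) follows from this rule, and property (i) is inherited from the pieces. Finally, compute a sample for each block by Lemma 2.1. There are $O(f)$ pieces, and each accounts for $O(D)$ time. □

This completes the description of the algorithm. Each advance halves the scale of a line or settles it, so there are finitely many advances and finitely many posts. The algorithm therefore terminates, and by Lemma 2.2 it returns $\theta^*$.

## 3. Bounding the Running Time

A single band may have many blocks. We show that, nevertheless, all the bands of scale $d$ together have only $O(N/d)$ blocks. The bound on the running time follows easily from this.

### 3.1. Counting Blocks

The *level* of a vertex $v$ is the size of the set $X_v$ of lines strictly below it. If $v$ has abscissa $\theta$ and level $w$, then $X_v=U_w(\theta)$, and the two lines through $v$ exchange the heights $w$ and $w+1$. Say that $v$ is *$\tau$-near* if

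$$|X_v\triangle U_{w'}(\theta^*)|\le\tau\quad\text{for some }w'.$$

The following bound is the usual combination of the zone theorem with the counting argument of Clarkson and Shor [7]. Randomness occurs only in its proof.

LEMMA 3.1. *For $\tau\ge1$, the number of $\tau$-near vertices is $O(n\tau)$.*

PROOF: Let $\lambda$ be a vertical line so close to the right of $\theta^*$ that the order along it is the order at $\theta^*$. A $\tau$-near vertex $v$ can be joined to a point of $\lambda$, lying on none of the lines, by a segment whose interior is crossed by at most $\tau$ lines.

Keep each line independently with probability $\rho=1/(2\tau)$. With probability at least $\rho^2(1-\rho)^\tau\ge\rho^2/2$, the two lines through $v$ are kept and none of the crossing lines is kept. In that event $v$ is a vertex of a face of the resulting arrangement that meets $\lambda$.

The zone theorem [5] states that, in an arrangement of $r$ lines, the faces meeting a further line have $O(r)$ vertices in total. Taking expectations, the number of $\tau$-near vertices is $O(\rho n/\rho^2)=O(n\tau)$. □

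Consider a band $(d,m')$ built during the execution, with $d<N$. We say that it *claims* the vertices whose abscissa lies in its domain and whose level is within $7d$ of $m'$.

LEMMA 3.2. *A band of scale $d<N$ that claims $V$ vertices has at most $1+2V/d^2$ blocks.*

PROOF: Group the blocks into disjoint consecutive pairs, leaving over at most one block. Let $[\alpha,\beta]$ be the union of the spans of a pair. By Lemma 2.5, more than $16d$ lines come within $5d$ of the center $m'$ somewhere in $[\alpha,\beta]$. At most $12d+1\le13d$ lines are within $6d$ of $m'$ at $\alpha$.

So more than $3d$ lines start at distance greater than $6d$ from $m'$ and reach distance at most $5d$. Heights change in unit steps. Each of these lines therefore passes at least $d$ vertices that have abscissa in $(\alpha,\beta]$ and level within $6d+1\le 7d$ of $m'$. A vertex lies on two lines, so the band claims at least $d^2$ vertices with abscissa in $(\alpha,\beta]$. These half-open intervals are disjoint for different pairs. □

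The next lemma is where the choice made in step (2c) is used.

LEMMA 3.3. *Every vertex claimed by a band of scale $d<N$ is $82d$-near.*

PROOF: Suppose that the band $(d,m')$ was built while line $i$ was being advanced from the band $(D,m)$, where $D=2d$. Let $J_i$, $R_i$, and $I$ have the values they had at the start of this advance. The domain of the new band is $I$, and $\theta^*\in I\subseteq R_i$.

Put $Z=\Lambda_i(\min J_i)$. Let $\theta\in R_i$, and let $\theta'$ be the point of $J_i$ nearest to $\theta$. By the definition of the cover, $\theta$ and $\theta'$ lie in a common span of $(D,m)$. Throughout this span the set $U_m$ contains $B$ and is disjoint from $A$, so

$$|U_m(\theta)\triangle U_m(\theta')|\le|L|\le16D.$$

The sets $U_m(\theta')$ and $\Lambda_i(\theta')$ are nested, and by (P2) they differ in at most $D$ lines. By (P3) and (2), the sets $\Lambda_i(\theta')$ and $Z$ differ in at most $D$ lines. Hence $|U_m(\theta)\triangle Z|\le18D$ for every $\theta\in R_i$. Applying this both to $\theta$ and to $\theta^*$, we obtain

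$$|U_m(\theta)\triangle U_m(\theta^*)|\le36D=72d\qquad\text{for all }\theta\in I.$$

Now let $v$ be a claimed vertex, with abscissa $\theta\in I$ and level $w$. Then $|w-m|\le7d+3d$, so $X_v=U_w(\theta)$ differs from $U_m(\theta)$ in at most $10d$ lines. It thus differs from $U_m(\theta^*)$ in at most $82d$ lines. □

LEMMA 3.4. *For each scale $d$, the bands of scale $d$ have $O(N/d)$ blocks in total. Their lists have total length $O(n)$.*

PROOF: This is clear for $d=N$. Otherwise there are at most $N/d+1$ bands of scale $d$. Their centers are distinct multiples of $d$, so a vertex is claimed by at most 15 of them. By Lemmas 3.3 and 3.1, they claim $O(nd)$ vertices in total, counted with multiplicity. Lemma 3.2 now bounds the number of blocks by $N/d+1+O(n/d)$. Each list has at most $16d$ lines, and $N=O(n)$. □

### 3.2. The Total Cost

We complete the proof of Theorem 1.1 by accounting for the three parts of the algorithm.

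*Building bands.* An array for each scale records which bands exist. Since $|m'-m|\le3d$ in Lemma 2.4, a band is the source of at most seven others. By Lemmas 2.5 and 3.4, all the bands of one scale are built in $O(n)$ time. Over all scales this is $O(n\log n)$.

*Advancing lines.* For each scale $D$ and line $i$, we keep a linked list $\mathcal I(D,i)$ of the blocks of scale $D$ whose lists contain $i$. Each entry also holds the offset $o_i$. When a band is built, its blocks are appended to these lists in left-to-right order.

By (P2), the blocks whose spans meet $J_i$ all occur in $\mathcal I(D,i)$. Steps (A1)–(A3) spend $O(1)$ time on each of them, because samples have constant size, and so do the lists of scale 32. The new cover in (A4) is found by one scan of $\mathcal I(d,i)$. A line is attached to each scale at most once and is advanced from it at most once. Each list $\mathcal I(D,i)$ is therefore scanned $O(1)$ times. By Lemma 3.4, all the advances together take $O(n\log n)$ time, apart from the building of bands and the handling of posts. There are $O(n\log n)$ advances.

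*The outer loop.* By Lemma 3.4, the number of posts is at most

$$n+\sum_{D}O(N/D)=O(n).$$

We keep the posts in a balanced search tree, at a total cost of $O(n\log n)$, and each block has pointers to the posts at the ends of its span. Each post has two doubly linked lists, holding the lines whose covers begin there and the lines whose covers end there.

Each line has two flags, which record whether $\min R_i\le a$ and whether $\max R_i\ge b$. We maintain the number of flags of each kind that are set, and a doubly linked list of the lines with both flags set. Choosing among (2a)–(2c), and choosing the line in (2c), then take $O(1)$ time. So does updating these structures when a cover changes.

When $a$ moves to the next post, we set the first flag of the lines whose covers begin at that post. We treat $b$ symmetrically. Since $a$ only increases and $b$ only decreases, each cover is visited at most twice in this way. There are $O(n)$ moves and $O(n\log n)$ covers, so the outer loop also takes $O(n\log n)$ time.

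The storage is dominated by the blocks and the lists $\mathcal I(D,i)$, and is $O(n\log n)$. This proves Theorem 1.1. □

## 4. A Lower Bound and an Extension

We first show that fixing all the ranks to be medians does not make the problem easier.

THEOREM 4.1. *For $n=6r+2$, every algebraic computation tree that computes the RM-slope of $n$ distinct points has depth $\Omega(n\log n)$.*

PROOF: Here $k_i=K=3r+1$. Call a point *low* if at least $3r+1$ of its slopes are nonpositive. Then $\theta^*>0$ if and only if at most $3r$ points are low.

Given $z\in[1,2r+1]^r$, we form five groups of points. They occupy disjoint vertical strips, in the following left-to-right order:

- $P$ has $r$ points, with ordinates $2j+1$ for $j=1,\dots,r$.
- $G$ has $2r$ points on a line of negative slope, all higher than the points of the other groups.
- $T$ consists of the $r$ points $(z_j+j/r,\;z_j)$.
- $H$ has $r+2$ points on a line of positive slope, all higher than $2r+1$.
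- $Q$ has $r$ points, with ordinates $2j$ for $j=1,\dots,r$.

Only $T$ depends on $z$, and all $6r+2$ points are distinct.

A point of $G$ has negative slopes to the $3r+2$ points of $T\cup H\cup Q$. A point of $Q$ has negative slopes to the $3r+2$ points of $G\cup H$. So all points of $G\cup Q$ are low. A point of $H$ has nonpositive slopes exactly to the $3r$ points of $G\cup Q$. A point of $P$ has positive slopes to $G\cup H$, and hence at most $3r-1$ nonpositive slopes. Thus exactly $3r$ points outside $T$ are low, and $\theta^*>0$ if and only if no point of $T$ is low.

Consider a point of $T$ with ordinate $y$. It has negative slopes to $G$ and positive slopes to $H$. The number of its nonpositive slopes to $P\cup Q$ is

$$|\{j:2j+1\ge y\}|+|\{j:2j\le y\}|.$$

This equals $r+1$ if $y$ lies in one of the intervals $[2j,2j+1]$, $1\le j\le r$, and equals $r$ otherwise.

Let $Y$ be the set of those $z\in[1,2r+1]^r$ for which $\theta^*>0$. By the count above, no coordinate of a member of $Y$ lies in any of the intervals $[2j,2j+1]$. On the other hand, every permutation of the vector $(2j-\frac12)_{j=1}^r$ belongs to $Y$, because for such a vector all slopes within $T$ are positive. These $r!$ vectors lie in different connected components of $Y$.

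A tree that computes $\theta^*$ decides membership in $Y$ with $O(r)$ additional operations. By the theorem of Ben-Or [1], an algebraic computation tree deciding membership in a subset of $\mathbb R^r$ with $C$ components has depth $\Omega(\log C)-O(r)$. With $C\ge r!$ this is $\Omega(n\log n)$. □

Next consider fitting a hyperplane with $p$ coefficients to points $(\mathbf x_i,y_i)\in\mathbb R^{p-1}\times\mathbb R$. Assume that every $p$ of the $\mathbf x_i$ are affinely independent. Each $p$-tuple of distinct indices then determines an interpolating hyperplane, with coefficients $\beta_q(i_1,\dots,i_p)$, $q=1,\dots,p$. Siegel's estimate of the $q$th coefficient is

$$\operatorname*{med}_{i_1}\cdots\operatorname*{med}_{i_p}\;\beta_q(i_1,\dots,i_p),$$

where each index ranges over the values not taken by the earlier ones. Mount and Netanyahu [19] reduced higher-dimensional repeated medians to planar problems and obtained $O(n^{p-1}\log n)$ expected time (see also [18]). A reduction of the same kind now gives this bound in the worst case.

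COROLLARY 4.2. *For fixed $p\ge2$, and under the independence assumption above, the repeated median hyperplane can be computed deterministically in $O(n^{p-1}\log n)$ time.*

PROOF: Fix $q$ and $i_1,\dots,i_{p-2}$. The coefficient vectors that interpolate these $p-2$ points form a plane $\Phi$. Each remaining data point determines a line in $\Phi$, and any two of these lines meet in exactly one point.

If $\beta_q$ is constant on $\Phi$, the two innermost medians give this constant. Otherwise use $\beta_q$ as the abscissa on $\Phi$. Add to it an infinitesimal multiple of a second coordinate, so that no line is vertical. This preserves strict inequalities between the abscissas of vertices. The two innermost medians now form an instance of Theorem 1.1 in dual form, and the pair returned gives their value.

There are $O(n^{p-2})$ such instances, and the outer medians are found by linear-time selection. □

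## 5. Conclusions

We have shown that randomization is not needed to compute the repeated median line in $O(n\log n)$ time. The main properties of the algorithm are these:

- The bound holds in the worst case, for all sets of distinct points and all choices of ranks.
- The bound is optimal for algebraic computation trees, already for the repeated median itself.
- The algorithm uses the coordinates only to compare $x$-coordinates and to compare slopes. It needs neither parametric search nor partition trees.

In two respects the randomized algorithms of [18] retain an advantage. They use linear storage, while we keep the bands of all scales and use $O(n\log n)$. The simpler of them is also fast in practice. The constants in our algorithm, which come mainly from Lemma 2.1, are large, and we have not implemented it. It remains open whether deterministic $O(n\log n)$ time can be combined with $O(n)$ space. We also do not know whether the logarithmic factor in Corollary 4.2 can be removed for $p\ge3$.
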